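\documentclass[a4paper]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Voltage Window for a Unique Stable Operating Point in Islanded DC Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dc microgrid with constant power terminals has at most one stable operating point in master-slave operation. This paper shows that the property is lost in island operation with linear droop control, and determines exactly where it survives. A voltage window $[m,M]$ contains at most one stable operating point of every grid, whatever its size, topology, powers and gains, if and only if $M/m\le 6.043\ldots$, a constant given in closed form. This corresponds to $\pm71.6\%$ around the nominal voltage. The exact window is also found for every droop law proportional to $v^q$. It is unbounded if and only if $q\ge 6/5$. For the linear droop, a stable point within $\pm26.7\%$ is shown to be the highest of all solutions, and an approximated Newton method reaches it without any bound on the powers.
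\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{sland} operation is one of the main reasons for building a dc microgrid. When the master converter is disconnected, no terminal holds the voltage, and the balance is restored by droop controls that reduce the injected power as the voltage rises. The resulting power flow is non-linear and can have several solutions. An operator needs to know whether the stable solution returned by an algorithm is the only one at which the grid can settle with acceptable voltages.

Garc\'es \cite{garces} studied the Newton method and an approximated Newton method in both master-slave and island operation. His conditions give uniqueness in a ball of voltages near 1\,pu whose radius depends on the conductances, the powers and the droop gains. Here we ask for a ball that does not depend on the grid: \emph{how wide can a voltage window be, if no islanded microgrid has two stable operating points in it?}

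For master-slave operation there is no limit. Jeeninga, De Persis and van der Schaft proved that, with constant powers of any sign, the stable solution is unique and has the highest voltages \cite{jeeninga1,jeeninga2}. Their model has no term linear in the voltage among the demands, so it excludes the droop of \cite{garces}. Matveev \emph{et al.} \cite{matveev} allow such terms. For a positive definite conductance matrix and generic solvable data, they show that a highest solution exists and is stable. They ask whether there are other stable equilibria, and rule them out when all constant power terms have the same sign. Taheri and Kekatos \cite{taheri} allow both signs and obtain uniqueness under inequalities on the data of the grid. Grids of constant power devices with no master are studied in \cite{simpson}, and coexisting stable states of ac feeders are reported in \cite{nguyen}. To our knowledge, no window valid for all islanded grids was known, however narrow.

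In this paper we find the largest such window. For the linear droop its ratio is $6.043\ldots$, and any wider window contains arbitrarily many stable points of some radial grid. We also solve the problem for droop laws proportional to $v^q$. The exponent $q=2$ might be expected to be critical, since the line flows are convex in the squared voltages (the structure behind the relaxation in \cite{gan}), whereas $v^q$ is strictly concave in $v^2$ for $q<2$. The critical exponent turns out to be $6/5$. Above and at this value, the uniqueness and high-voltage property of the stable solution in \cite{jeeninga1,jeeninga2} hold with no restriction on the voltages, with or without a master.

The proof controls the direction in which a branch of solutions turns at a singular point. This strategy is classical for elliptic equations \cite{crandall,korman}. The new ingredient is a weight that turns the contribution of each line into the integral of a perfect square. The same weight indicates how to build the extremal grids.

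Section II gives the model and the main theorem. Uniqueness is proved in Section III and sharpness in Section IV. Section V treats the approximated Newton method, and is followed by a numerical example and conclusions.

\section{Grid Model}

\subsection{Lines and terminals}

Consider a grid with line conductances $g_{ij}=g_{ji}\ge0$ and Laplacian matrix $L$, so that $(Lv)_i=\sum_j g_{ij}(v_i-v_j)$. All voltages are positive. Some nodes may be masters, with fixed voltage. In island operation there are none. Every other node $i$ draws a power $h_i(v_i)$, which is negative for a net generator. The power flow is
\begin{equation}
\Phi_i(v):=v_i(Lv)_i+h_i(v_i)=0
\label{eq:flow}
\end{equation}
at all nodes that are not masters. For a given exponent $q>0$ we make two assumptions.
\begin{description}
\item[A1] The graph is connected.
\item[A2] Each $h_i$ is $C^2$ on $(0,\infty)$, with
\begin{equation*}
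h_i'(s)\ge0,\qquad s\,h_i''(s)\ge(q-1)\,h_i'(s).
\end{equation*}
\end{description}
Assumption A2 says that $h_i$ is a non-decreasing convex function of $s^q$. It holds for a constant of either sign plus any terms $Cs^p$ with $C\ge0$ and $p\ge q$.

The island model of \cite{garces} is
\begin{equation}
Y_sv=\diag(v)^{-1}\bigl(P-C(v-v^{\rm ref})\bigr),
\label{eq:island}
\end{equation}
where $C=\diag(C_i)\ge0$ contains the droop gains. The Kron-reduced matrix has the form $Y_s=L+\diag(d)$ with $d\ge0$ \cite{kron}. Hence (\ref{eq:island}) is the case
\begin{equation*}
h_i(s)=d_is^2+C_is-a_i,\qquad a=P+Cv^{\rm ref},
\end{equation*}
which satisfies A2 with $q=1$. The same expression covers ZIP loads.

\subsection{Stable solutions and voltage windows}

We have $\partial\Phi_i/\partial v_j=v_iJ_{ij}(v)$, where
\begin{equation}
J(v)=L+\diag\left(\frac{(Lv)_i+h_i'(v_i)}{v_i}\right)
\label{eq:J}
\end{equation}
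with the rows and columns of the masters deleted. At a solution, $J$ is the Jacobian of the current mismatch $f_i=\Phi_i/v_i$.

\begin{definition}
A solution $u$ of (\ref{eq:flow}) is \emph{stable} if $J(u)$ is positive definite. A vector lies in the \emph{window} $[m,M]$ if all its entries do, including those of the masters.
\end{definition}

This is the long-term voltage stability of \cite{jeeninga1,matveev}. It is equivalent to exponential stability when a capacitor is placed at each node of the resistive grid.

For $0\le z<4/3$ define
\begin{equation}
K(z)=\frac{(1-z/2)\,(1+z^2)^{1/10}}{(1-3z/4)^{6/5}}\;e^{-\frac25\arctan z}.
\label{eq:K}
\end{equation}
This function increases from $1$ to $\infty$, because
\begin{equation}
\frac{K'(z)}{K(z)}=\frac{5z}{(1+z^2)(4-3z)(2-z)}.
\label{eq:Kprime}
\end{equation}
The critical ratio is
\begin{equation}
\kappa(q)=
\begin{cases}
K\Bigl(\sqrt{\tfrac{2+q}{3-q}}\Bigr), & 0<q<6/5,\\[2pt]
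\infty, & q\ge6/5.
\end{cases}
\label{eq:kappa}
\end{equation}
In particular, $\kappa(1)=K(\sqrt{3/2})=6.043\ldots$

\begin{theorem}
Let $q>0$ and $0<m<M$.
\begin{enumerate}
\item If $M/m\le\kappa(q)$, every grid satisfying A1 and A2 has at most one stable solution in $[m,M]$. When it exists, its voltage at each node is at least that of any other solution in $[m,M]$.
\item If $M/m>\kappa(q)$, then for every $k$ there is an islanded grid on a path, with $h_i(s)=C_is^q-a_i$ and all $C_i>0$, that has at least $2^k$ stable solutions in $[m,M]$.
\end{enumerate}
\end{theorem}

The two parts follow from Propositions 1 and 2. Below, inequalities between vectors are entrywise and $\hat e$ is the vector of ones. We use two standard facts about a symmetric matrix with non-positive off-diagonal entries \cite{berman}. If it is positive definite, its inverse is entrywise non-negative. If it is irreducible, its least eigenvalue is simple and is the only one with a positive eigenvector.

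\section{Uniqueness in the Window}

Fix $M>0$. For $0<s\le M$ define $z(s)\in[0,4/3)$ and a weight $\omega(s)$ by
\begin{equation}
K(z(s))=\frac Ms,\qquad \omega(s)=\frac5{1+z(s)^2}.
\label{eq:weight}
\end{equation}
The function $z$ is continuous and decreasing, with $z(M)=0$, and it is smooth on $(0,M)$. By (\ref{eq:Kprime}),
\begin{align}
sz'&=-\frac{(1+z^2)(4-3z)(2-z)}{5z},\label{eq:zprime}\\
s\omega'&=\frac{6z^2-20z+16}{1+z^2}.\label{eq:wprime}
\end{align}
Thus $\omega$ is $C^1$ on $(0,M]$. Since $\omega>9/5$, definition (\ref{eq:kappa}) gives, for every $q>0$,
\begin{equation}
\omega(s)\ge3-q\quad\Longleftrightarrow\quad M/s\le\kappa(q).
\label{eq:threshold}
\end{equation}

For $0<s\le M$ and $t\ge0$ put
\begin{equation*}
A(s,t)=\omega(s)\frac{t^2}{s},\qquad B(s,t)=(\omega(s)-2)\frac{t^3}{s^2}.
\end{equation*}
Given two points $(s_1,t_1)$ and $(s_2,t_2)$, let $\Delta$ denote the increment from the first to the second, and define
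\begin{equation*}
E=\Delta A\,\Delta t+\Delta B\,\Delta s.
\end{equation*}

\begin{lemma}
With $(s,t)=(s_1+\tau\Delta s,\;t_1+\tau\Delta t)$,
\begin{equation}
E=\int_0^1\frac{2\omega(s)t}{s}\left(\Delta t-(z(s)-1)\frac ts\,\Delta s\right)^2d\tau.
\label{eq:square}
\end{equation}
Moreover, $E>0$ unless the two points coincide or $t_1=t_2=0$.
\end{lemma}

\begin{proof}
The quantity $E$ is the integral over the segment of
\begin{equation*}
A_t\,(\Delta t)^2+(A_s+B_t)\,\Delta s\,\Delta t+B_s\,(\Delta s)^2.
\end{equation*}
Here $A_t=2\omega t/s$, and (\ref{eq:wprime}) gives
\begin{align*}
A_s+B_t&=(s\omega'+2\omega-6)\frac{t^2}{s^2}=-4\omega(z-1)\frac{t^2}{s^2},\\
B_s&=(s\omega'-2\omega+4)\frac{t^3}{s^3}=2\omega(z-1)^2\frac{t^3}{s^3}.
\end{align*}
This proves (\ref{eq:square}).

Suppose that $E=0$, the points are distinct, and $t_1+t_2>0$. Then the square vanishes on the open segment, which forces $\Delta s\ne0$. On that segment $t$ is a positive affine function of $s$ that solves
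\begin{equation}
s\psi'(s)=(z(s)-1)\,\psi(s).
\label{eq:psi}
\end{equation}
However, by (\ref{eq:zprime}), every positive solution of (\ref{eq:psi}) satisfies
\begin{align*}
\frac{s^2\psi''}{\psi}&=sz'+(z-1)(z-2)\\
&=-\frac{(2-z)^2(3z^2-3z+2)}{5z}<0
\end{align*}
for $s<M$, so it cannot be affine.
\end{proof}

\begin{definition}
A \emph{fold} is a pair $(v,\phi)$, where $v>0$ and $\phi\ge0$ is a non-zero vector that vanishes at the masters, such that $(J(v)\phi)_i=0$ whenever $\phi_i>0$. Its \emph{curvature} is
\begin{equation*}
Q(v,\phi)=\sum_{i:\,\phi_i>0}\frac{\phi_i}{v_i}\,D^2\Phi_i(v)[\phi,\phi].
\end{equation*}
\end{definition}

We do not require $v$ to solve (\ref{eq:flow}). Adding constants to the $h_i$ changes neither the folds nor their curvatures.

\begin{lemma}
Let $(v,\phi)$ be a fold with $v\le M\hat e$, and let $E_{ij}$ be the value of $E$ for the points $(v_i,\phi_i)$ and $(v_j,\phi_j)$. Then
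\begin{multline}
Q(v,\phi)=\sum_{i<j}g_{ij}E_{ij}\\
+\sum_{i:\,\phi_i>0}\frac{\phi_i^3}{v_i^2}\Bigl(v_ih_i''(v_i)+(\omega(v_i)-2)h_i'(v_i)\Bigr).
\label{eq:identity}
\end{multline}
If A1 and A2 hold and $v$ lies in $[m,M]$ with $M/m\le\kappa(q)$, then $Q(v,\phi)>0$ unless $v$ and $\phi$ are both constant vectors.
\end{lemma}

\begin{proof}
We have $D^2\Phi_i[\phi,\phi]=2\phi_i(L\phi)_i+h_i''\phi_i^2$. Write $A_i,B_i$ for the values of $A,B$ at $(v_i,\phi_i)$. They vanish if $\phi_i=0$. If $\phi_i>0$, the fold equation reads
\begin{equation*}
(L\phi)_i+\frac{\phi_i}{v_i}(Lv)_i=-\frac{\phi_i}{v_i}h_i',
\end{equation*}
and therefore
\begin{equation*}
A_i(L\phi)_i+B_i(Lv)_i=\frac{2\phi_i^2}{v_i}(L\phi)_i-(\omega(v_i)-2)\frac{\phi_i^3}{v_i^2}h_i'.
\end{equation*}
Since $g_{ij}=g_{ji}$, the left side summed over all nodes equals $\sum_{i<j}g_{ij}E_{ij}$. This gives (\ref{eq:identity}).

By A2 and (\ref{eq:threshold}), each bracket in (\ref{eq:identity}) is at least $(\omega(v_i)+q-3)h_i'\ge0$. By Lemma 1, $Q\ge0$. If $Q=0$, the same lemma shows that every neighbor of a node with $\phi_i>0$ has the same values of $v$ and $\phi$ as that node. By A1 both vectors are constant.
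\end{proof}

We now pass from this local information to a comparison between distant points.

\begin{proposition}[Uniqueness]
Assume A1, A2 and $M/m\le\kappa(q)$. Let $u$ be a stable solution in $[m,M]$. Let $w$ be a vector in $[m,M]$ with the same master voltages and with $\Phi(w)\le0$. Then $w\le u$.
\end{proposition}

\begin{proof}
Each $\Phi_i$ is non-increasing in $v_j$ for $j\ne i$. Hence the entrywise maximum of $u$ and $w$ also satisfies $\Phi\le0$, and we may assume $w\ge u$. Suppose that $I=\{i:u_i<w_i\}$ is not empty. For $u\le v\le w$ with $v\ne w$, define
\begin{equation*}
\mu(v)=\min\{\Phi_i(v):\ v_i<w_i\}.
\end{equation*}
This function is upper semicontinuous, because an inequality $v_i<w_i$ persists near $v$. Also $\limsup_{v\to w}\mu(v)\le0$.

Let $\xi=J_{II}(u)^{-1}\hat e\ge0$, extended by zero outside $I$. For $i\in I$ we have $\Phi_i(u+\varepsilon\xi)=\varepsilon u_i+O(\varepsilon^2)$, so $\mu$ takes positive values. Consequently $\mu$ attains a positive maximum at some $v\ne w$.

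Let $S=\{i:v_i<w_i\}$. For $i\in S$ we have $v_i>u_i$, since $v_i=u_i$ would give $\Phi_i(v)\le\Phi_i(u)=0$. The voltages in $S$ can thus be moved slightly in any direction. We will move them so that every $\Phi_i$ with $i\in S$ increases, which contradicts maximality. Different connected components of the subgraph on $S$ do not interact, so it is enough to treat one component $S'$.

Let $\sigma$ be the least eigenvalue of $J'=J_{S'S'}(v)$. Let $\phi$ be its positive unit eigenvector, extended by zero. If $\sigma\ne0$, the displacement $\varepsilon\sigma\phi$ increases each $\Phi_i$, $i\in S'$, by $\varepsilon\sigma^2v_i\phi_i+O(\varepsilon^2)$.

If $\sigma=0$, then $(v,\phi)$ is a fold. The vectors $v$ and $\phi$ cannot both be constant. Otherwise $S'$ would contain every node, $h_i(w_i)\ge h_i(v_i)=\Phi_i(v)>0$ for all $i$, and
\begin{equation*}
\sum_i\Phi_i(w)=w^\top Lw+\sum_ih_i(w_i)>0.
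\end{equation*}
So Lemma 2 gives $Q=Q(v,\phi)>0$. Put $r_i=D^2\Phi_i(v)[\phi,\phi]/v_i$ for $i\in S'$. The vector $Q\phi-r$ is orthogonal to $\phi$, which spans the kernel of $J'$. Hence there is a vector $\chi$ supported on $S'$ with $J'\chi=Q\phi-r$. For $i\in S'$,
\begin{equation*}
\Phi_i\bigl(v+\varepsilon\phi+\tfrac12\varepsilon^2\chi\bigr)=\Phi_i(v)+\tfrac12\varepsilon^2Qv_i\phi_i+o(\varepsilon^2),
\end{equation*}
which is the required increase.
\end{proof}

Two stable solutions in the window would each dominate the other, so part 1 of Theorem 1 follows. Since any two positive vectors lie in a common window, we also obtain the following.

\begin{corollary}
If A1 and A2 hold with $q\ge6/5$, the grid has at most one stable solution, and such a solution dominates every positive solution.
\end{corollary}

\begin{remark}
No window gives uniqueness if unstable solutions are counted. Take two nodes joined by a unit conductance, with $h_2=-\varepsilon$. The vectors $(1-\varepsilon,1)$ and $(1+\varepsilon^2/(1+\varepsilon),1+\varepsilon)$ both balance node 2. They deliver to node 1 the powers $\varepsilon-\varepsilon^2$ and $\varepsilon-\varepsilon^2/(1+\varepsilon)^2$. The second is larger, so both vectors are solutions for a suitable linear droop with positive gain at node 1.
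\end{remark}

\section{Multiplicity in Wider Windows}

In this section $0<q<6/5$ and $\kappa=\kappa(q)>1$. We consider an islanded path with nodes $0,\dots,n+1$, where $g_j$ is the conductance between $j$ and $j+1$. Node $0$ has a droop control and the other $h_j$ are constant. The first step is to build a fold that follows (\ref{eq:psi}), so that the squares in (\ref{eq:square}) almost vanish.

\begin{lemma}
For every $M>\kappa$ there is such a path, with $h_0(s)=s^q/q$, that has a fold $(u,\phi)$ with $Q(u,\phi)<0$, $u_0=\phi_0=1$ and
\begin{equation*}
1<u_j\le M,\qquad 0<\phi_j\le M^{1/3}\qquad(j\ge1).
\end{equation*}
\end{lemma}

\begin{proof}
Use the functions (\ref{eq:weight}) for this $M$. By (\ref{eq:threshold}), $\gamma=3-q-\omega(1)$ is positive. Fix $b\in(1,M)$ with $5z(b)^2<\gamma/2$. Let $\psi$ solve (\ref{eq:psi}) with $\psi(1)=1$. Since $z-1<1/3$, we have $\psi(s)\le s^{1/3}$ on $[1,b]$. With $\eta=(b-1)/n$ and a small $\varepsilon>0$, set
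\begin{gather*}
u_j=1+j\eta,\qquad\phi_j=\psi(u_j)\qquad(0\le j\le n),\\
u_{n+1}=\frac{b}{1-\varepsilon},\qquad\phi_{n+1}=\frac{\psi(b)}{1+\varepsilon}.
\end{gather*}
These values satisfy the stated bounds. For $0\le j\le n$ define
\begin{equation*}
\alpha_j=\frac{u_{j+1}}{u_j}+\frac{\phi_{j+1}}{\phi_j}-2,\qquad
\beta_j=2-\frac{u_j}{u_{j+1}}-\frac{\phi_j}{\phi_{j+1}}.
\end{equation*}
The inequality $x+1/x\ge2$ gives $\alpha_j\ge\beta_j$. Uniformly in $j<n$, (\ref{eq:psi}) gives $\beta_j=\eta z(u_j)/u_j+O(\eta^2)$. For large $n$, therefore, $\beta_j\ge\eta z(b)/(2b)>0$. On the last line, $\beta_n=0$ and $\alpha_n=2\varepsilon^2/(1-\varepsilon^2)$.

After division by $\phi_j$, the equations $(J(u)\phi)_j=0$ become
\begin{gather*}
g_0\alpha_0=1,\qquad g_n\beta_n=0,\\
g_j\alpha_j=g_{j-1}\beta_{j-1}\qquad(1\le j\le n).
\end{gather*}
The equation $g_n\beta_n=0$ holds automatically. The others define positive conductances with $g_j\alpha_j\le1$. Writing $E_j=E_{j,j+1}$, identity (\ref{eq:identity}) yields
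\begin{equation*}
Q(u,\phi)=-\gamma+\sum_{j=0}^ng_jE_j\le-\gamma+\sum_{j=0}^n\frac{E_j}{\alpha_j}.
\end{equation*}
For $j<n$ the segment in (\ref{eq:square}) is a chord of the graph of $\psi$, so the expression inside the square is $O(\eta^2)$. Hence $E_j=O(\eta^4)$ and $\sum_{j<n}E_j/\alpha_j=O(\eta^2)$. For $j=n$ that expression is $-\varepsilon z(b)\psi(b)+O(\varepsilon^2)$, so
\begin{equation*}
\lim_{\varepsilon\to0}\frac{E_n}{\alpha_n}=\frac{\omega(b)\psi(b)^3z(b)^2}{b}\le5z(b)^2<\frac\gamma2.
\end{equation*}
Thus $Q<0$ for large $n$ and small $\varepsilon$.
\end{proof}

For this path, fix the constants $h_j=-u_j(Lu)_j$ for $j\ge1$. Let $\hat J$ be the matrix $J$ without row and column $0$. It is irreducible and does not depend on $h_0$. We now raise the voltage of node $0$.

\begin{lemma}
There is an analytic curve $v(\lambda)$, $\lambda\ge1$, with $v(1)=u$, $v'(1)=\phi$ and $v_0(\lambda)=\lambda$, along which $\hat J$ is positive definite and, for $j\ge1$, $\Phi_j=0$ and
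\begin{equation}
\lambda^2<v_j(\lambda)^2\le M^2+M^{4/3}(\lambda^2-1).
\label{eq:bounds}
\end{equation}
\end{lemma}

\begin{proof}
Since $J(u)\phi=0$ and $\phi>0$, the matrix $J(u)$ is positive semidefinite with kernel spanned by $\phi$. Hence $\hat J(u)$ is positive definite. The implicit function theorem gives an analytic curve on a maximal interval $[1,\Lambda)$ where $\hat J$ stays positive definite. On it,
\begin{equation}
v_0'=1,\qquad (Jv')_j=0\quad(j\ge1),
\label{eq:tangent}
\end{equation}
and in particular $v'(1)=\phi$.

The vector $\ell$ with $\ell_j=\lambda/v_j$ has $\ell_0=1$, and for $j\ge1$
\begin{equation*}
(J\ell)_j=\frac{\lambda}{v_j}\sum_ig_{ij}\left(2-\frac{v_i}{v_j}-\frac{v_j}{v_i}\right)\le0.
\end{equation*}
Since $\hat J^{-1}\ge0$, it follows that $v'\ge\ell$. In the variables $x_j=v_j^2$, this says $dx_j/dx_0\ge1$.

For $j\ge1$, the function $\Phi_j=\sum_ig_{ij}(x_j-\sqrt{x_ix_j})+h_j$ is convex in $x$. Differentiating $\Phi_j=0$ twice with respect to $x_0$ gives, on the nodes $j\ge1$,
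\begin{equation*}
\diag(v)\,\hat J\,\diag(2v)^{-1}\frac{d^2x}{dx_0^2}\le0.
\end{equation*}
Hence $d^2x_j/dx_0^2\le0$, and
\begin{equation*}
1\le\frac{dx_j}{dx_0}\le u_j\phi_j\le M^{4/3}.
\end{equation*}
This proves (\ref{eq:bounds}), and also $0<v_j'\le M^{4/3}$.

If $\Lambda$ were finite, $v(\lambda)$ would converge to a point where $\hat J$ is positive semidefinite and singular, with a positive null vector $\xi$. By (\ref{eq:tangent}), $\hat J(v_1',\dots,v_{n+1}')^\top=(g_0,0,\dots,0)^\top$. Multiplying by $\xi^\top$ and letting $\lambda\to\Lambda$, with $v'$ bounded, we would get $g_0\xi_1=0$. Therefore $\Lambda=\infty$.
\end{proof}

\begin{proposition}[Sharpness]
For every window of ratio $R>\kappa$ and every $k$, there is an islanded path with $h_i(s)=C_is^q-a_i$ and all $C_i>0$ that has at least $2^k$ stable solutions in the window.
\end{proposition}

\begin{proof}
Choose $\lambda_1>1$ with $\kappa\lambda_1<R$. Since $\kappa^{4/3}<\kappa^2$, we can choose $M>\kappa$ with
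\begin{equation*}
M^2+M^{4/3}(\lambda_1^2-1)\le\kappa^2\lambda_1^2.
\end{equation*}
Take the path and the curve of Lemmas 3 and 4. By (\ref{eq:bounds}), $v(\lambda)$ lies in $[1,\kappa\lambda_1]$ for $1\le\lambda\le\lambda_1$, and $v(\lambda_1)$ is a non-constant vector in $[\lambda_1,\kappa\lambda_1]$.

Now let $h_0(s)=cs^q-a_0$. Put $p(\lambda)=\lambda(Lv(\lambda))_0$. The only equation not yet satisfied along the curve is
\begin{equation*}
G(\lambda):=\Phi_0(v(\lambda))=p(\lambda)+c\lambda^q-a_0=0.
\end{equation*}
Write $G'(\lambda)=q\lambda^{q-1}(c-\bar c(\lambda))$, where the analytic function $\bar c=-p'/(q\lambda^{q-1})$ does not depend on $c$ or $a_0$. We have
\begin{equation*}
Jv'=(G'/\lambda,0,\dots,0)^\top,
\end{equation*}
so the Schur complement of $\hat J$ in $J$ is $G'/\lambda$. Thus every zero of $G$ with $G'>0$ gives a stable solution.

If $c=\bar c(\lambda)$ at some $\lambda$, then $(v(\lambda),v'(\lambda))$ is a fold. Differentiate $\Phi(v(\lambda))=(G,0,\dots,0)^\top$ twice, multiply row $i$ by $v_i'/v_i$ and add. The term $v'^\top Jv''$ vanishes, leaving
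\begin{equation}
Q(v(\lambda),v'(\lambda))=\frac{G''(\lambda)}{\lambda}=-q\lambda^{q-2}\,\bar c\,'(\lambda).
\label{eq:turn}
\end{equation}
Lemma 3 now gives $\bar c(1)=1/q$ and $\bar c\,'(1)>0$. At the other end, either $\bar c(\lambda_1)<0$, or Lemma 2 applies in the window $[\lambda_1,\kappa\lambda_1]$ and (\ref{eq:turn}) gives $\bar c\,'(\lambda_1)<0$. In both cases the maximum of $\bar c$ on $[1,\lambda_1]$ is positive and is attained at an interior point $\lambda_*$. By analyticity, there are $\lambda_-<\lambda_*<\lambda_+$ in this interval such that $\bar c$ increases strictly on $[\lambda_-,\lambda_*]$ and decreases strictly on $[\lambda_*,\lambda_+]$.

For each $c$, choose $a_0$ so that $G(\lambda_*)=0$. When $c=\bar c(\lambda_*)$ we have $G(\lambda_-)<0<G(\lambda_+)$. For a slightly smaller $c>0$ these inequalities persist, and $G'$ has the signs $+,-,+$ on three consecutive subintervals of $[\lambda_-,\lambda_+]$, with $\lambda_*$ inside the middle one. Then $G$ has a zero inside each outer subinterval. This gives two stable solutions in $[1,\kappa\lambda_1]$.

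Replacing each $h_i(s)$ by $\rho^2h_i(s/\rho)$ multiplies all solutions by $\rho$ and preserves stability. Since $\kappa\lambda_1<R$, we can place both solutions in the interior of the given window. The disjoint union of $k$ copies has $2^k$ solutions with positive definite Jacobian. By the implicit function theorem, they remain distinct, stable and inside the window when the copies are joined end to end by small conductances and a small positive multiple of $s^q$ is added to every $h_i$.
\end{proof}

\begin{remark}
The solutions also persist when small shunt conductances are added. Hence the sign condition in the uniqueness statement of \cite[Prop.~2.1]{matveev} cannot be removed.
\end{remark}

\section{Approximated Newton Method}

The approximated Newton method replaces the Jacobian of the current mismatch $f$ by a constant matrix $H$:
\begin{equation}
v^{k+1}=T(v^k),\qquad T(v)=v-H^{-1}f(v).
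\label{eq:approx}
\end{equation}

\begin{corollary}
Assume A1, A2 and $M/m\le\kappa(q)$, and let $H$ be symmetric positive definite. A solution in $[m,M]$ at which $DT$ has spectral radius less than one is the unique stable solution in $[m,M]$.
\end{corollary}

\begin{proof}
At a solution, $DT$ is similar to $I-H^{-1/2}JH^{-1/2}$. If its spectral radius is less than one, $J$ is positive definite, and Theorem 1 applies.
\end{proof}

For $q=1$, Theorem 1 says nothing about solutions outside the window, which an iteration might reach. In a narrower window we can exclude higher solutions altogether. The proof uses the convexity inequality for $L$ known in analysis as Kato's inequality.

\begin{proposition}
Assume A1 and A2 with $q=1$. A stable solution $u$ in $[m,\sqrt3\,m]$ dominates every positive solution $w$.
\end{proposition}

\begin{proof}
By scaling we may take $m=1$. On the strip $1\le s\le\sqrt3$, $t>0$, define $\Psi(s,t)=0$ for $t\le s$, and
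\begin{equation*}
\Psi(s,t)=\frac{(r-1)e^r}{s},\qquad r=\sqrt{1+t^2-s^2},
\end{equation*}
for $t>s$. In the latter region, $\Psi_t=te^r/s$, $\Psi_s=-e^r-\Psi/s$, and
\begin{gather*}
\Psi_{tt}=\frac{e^r}{s}\Bigl(1+\frac{t^2}{r}\Bigr),\qquad
\Psi_{st}=-te^r\Bigl(\frac1r+\frac1{s^2}\Bigr),\\
\Psi_{ss}=e^r\Bigl(\frac sr+\frac1s+\frac{2(r-1)}{s^3}\Bigr),\\
\Psi_{ss}\Psi_{tt}-\Psi_{st}^2=\frac{e^{2r}(r-1)^2(r+2-s^2)}{rs^4}\ge0.
\end{gather*}
So $\Psi$ is convex on $\{t\ge s\}$. It is continuous, non-negative and zero on $\{t\le s\}$, hence convex on the whole strip.

Let $\xi_i=\Psi(u_i,w_i)$, which is zero at the masters. At a node with $w_i>u_i$, convexity gives $(L\xi)_i\le\Psi_s(Lu)_i+\Psi_t(Lw)_i$. Using (\ref{eq:J}), then (\ref{eq:flow}) and the convexity of $h_i$, we get
\begin{align*}
(J(u)\xi)_i&\le\frac{e^r}{u_i}\bigl(w_i(Lw)_i-u_i(Lu)_i\bigr)+\frac{h_i'(u_i)\xi_i}{u_i}\\
&\le\frac{e^rh_i'(u_i)}{u_i^2}\bigl(r-1-u_i(w_i-u_i)\bigr).
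\end{align*}
Since $u_i\ge1$, we have $w_i/u_i\le r$, and therefore
\begin{equation*}
r-1=\frac{w_i^2-u_i^2}{r+1}\le\frac{w_i^2-u_i^2}{w_i/u_i+1}=u_i(w_i-u_i).
\end{equation*}
Hence $\xi^\top J(u)\xi\le0$. Stability forces $\xi=0$, that is, $w\le u$.
\end{proof}

\begin{proposition}[Convergence in island operation]
Suppose that the model (\ref{eq:island}) is connected, has $C\ne0$, and has a stable solution $u$ in $[m,M]$ with $M/m\le\sqrt3$. Let
\begin{equation*}
H=Y_s+m^{-2}\diag(a^+),\qquad a_i^+=\max\{a_i,0\}.
\end{equation*}
Then (\ref{eq:approx}) converges to $u$, at least linearly, from every $v^0\ge u$. In particular it converges from the flat start $M\hat e$.
\end{proposition}

\begin{proof}
Here $f(v)=Y_sv+C\hat e-\diag(v)^{-1}a$. On the set $\mathcal D=\{v\ge m\hat e\}$ we have
\begin{equation*}
Df(v)=Y_s+\diag(a_i/v_i^2)\preceq H.
\end{equation*}
Taking $v=u$ shows that $H$ is positive definite, so $H^{-1}\ge0$. Entry $i$ of $Hv-f(v)$ is $a_i^+v_i/m^2+a_i/v_i-C_i$, which is non-decreasing for $v_i\ge m$. Thus $T$ preserves order on $\mathcal D$, and $T(u)=u$ gives $v^k\ge u$ for all $k$.

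The mismatch $f$ is the gradient of the usual potential
\begin{equation*}
U(v)=\tfrac12v^\top Y_sv+\sum_i(C_iv_i-a_i\ln v_i).
\end{equation*}
The bound $Df\preceq H$ gives
\begin{equation*}
U(v^{k+1})\le U(v^k)-\tfrac12f(v^k)^\top H^{-1}f(v^k).
\end{equation*}
By connectivity, $v^\top Y_sv$ is at least a positive multiple of $(\max v_i-\min v_i)^2$. Also $\sum C_iv_i\ge(\sum C_i)\min v_i$. These terms outgrow the logarithms, so $U\to\infty$ as $\|v\|\to\infty$ in $\mathcal D$. Therefore the iterates are bounded and $f(v^k)\to0$. Every limit point is a solution $w\ge u$, and $w=u$ by Proposition 3. Finally, the eigenvalues of $DT(u)=I-H^{-1}J(u)$ lie in $[0,1)$, which gives the linear rate.
\end{proof}

\begin{remark}
The matrix $H$ differs from the flat-start Jacobian used in \cite{garces} only on the diagonal, and is also factorized once. The ratio $\sqrt3$ corresponds to $\|v-\hat e\|_\infty\le2-\sqrt3=0.267\ldots$ We do not claim that it is optimal in Proposition 3. By Theorem 1 it cannot be replaced by a number larger than $\kappa(1)$.
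\end{remark}

\section{Numerical Example}

The ball $\|v-\hat e\|_\infty\le\delta$ is the window $[1-\delta,1+\delta]$. By Theorem 1, the largest radius that guarantees at most one stable solution in every grid is $(\kappa-1)/(\kappa+1)$ when $\kappa$ is finite. Table~\ref{tab:kappa} lists some values.

\begin{table}[tb]
\centering
\caption{Largest window with at most one stable solution}
\label{tab:kappa}
\begin{tabular}{|c|c|c|}
\hline
Exponent $q$ & Ratio $\kappa(q)$ & Radius $\delta$\\
\hline\hline
$0.5$ & $2.066$ & $0.348$\\
$1$ (linear droop, ZIP loads) & $6.043$ & $0.716$\\
$1.1$ & $12.43$ & $0.851$\\
$\ge1.2$ & $\infty$ & any $\delta<1$\\
\hline
\end{tabular}
\end{table}

In a sufficiently wide window, three nodes are enough for multiplicity. Consider the path with $g_{12}=1$, $g_{23}=58$ and
\begin{equation*}
h_1(s)=\frac{371s-27}{8},\qquad h_2=13420,\qquad h_3=-17400.
\end{equation*}
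Node 1 has a linear droop, node 2 is a constant power load and node 3 is a constant power generator. The units are chosen to make the voltages integers. Substitution in (\ref{eq:flow}) shows that
\begin{equation*}
u=(1,44,50),\qquad w=(9,55,60)
\end{equation*}
are exact solutions. The Jacobian is positive definite if and only if $J_{11}$, $J_{33}$ and the Schur complement $\Sigma=J_{22}-1/J_{11}-58^2/J_{33}$ are positive. Table~\ref{tab:example} shows that both solutions are stable. As Theorem 1 requires, they do not share a window of ratio $\kappa(1)$.

\begin{table}[tb]
\centering
\caption{Two stable solutions of a three-node island}
\label{tab:example}
\begin{tabular}{|c|c|c|c|c|}
\hline
Solution & $J_{11}$ & $J_{22}$ & $J_{33}$ & $\Sigma$\\
\hline\hline
$(1,44,50)$ & $35/8$ & $2291/44$ & $1624/25$ & $0.054$\\
$(9,55,60)$ & $25/24$ & $3001/55$ & $377/6$ & $0.065$\\
\hline
\end{tabular}
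\end{table}

\section{Conclusions}

An islanded dc microgrid with linear droop can have many stable operating points, but never two in a window of ratio $6.043\ldots$, and this constant is optimal. For a droop proportional to $v^q$, the stable point is unique in every grid exactly when $q\ge6/5$.

In practice, a solution with acceptable voltages can be certified after it has been computed by any method. If its Jacobian is positive definite, it is the only stable solution in the window, and for the linear droop it is the highest solution of the grid. Droop curves with saturation do not satisfy A2 and are not covered by these results.

\end{document}
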